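\documentclass[10pt,onecolumn,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Complexity of Solving Uncertain Multiobjective Optimization Problems by a Nonlinear Conjugate Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a nonlinear conjugate gradient method (NCGM) for the objective-wise worst-case counterpart of an uncertain multiobjective optimization problem (UMOP) with $m$ objectives and $p$ scenarios. Kumar, Mahato and Ghosh stated that the accumulation points of their NCGM are critical, but gave no rate. We add a restart test and an inner conjugate gradient cycle to their method. Every accumulation point of the new method is critical. If the scenario functions have Lipschitz gradients and Hessians, it finds an $\epsilon$-critical point with $O(\epsilon^{-2+3^{-mp-2}})$ evaluations of values and gradients. This bound is independent of the dimension and requires neither convexity nor any regularity of the active scenarios. The gain in the exponent has to be exponentially small: for $p\ge2$, every deterministic first-order method needs $\Omega(\epsilon^{-2+3e^{-c\,mp}})$ evaluations, with an absolute constant $c>0$, even on quadratic scenario functions. The optimal exponent is therefore $2-e^{-\Theta(mp)}$.

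\noindent\textbf{2020 Math Subject Classifications:} 90C26; 90C29; 90C47; 90C60
\end{abstract}

\section{Introduction}
Decisions in practice are usually judged by several criteria, and the data behind these criteria are rarely known exactly. Robust optimization deals with such data by guarding against the worst scenario in a given set \cite{BEN}. For a UMOP, one may replace each objective by its own worst case, as in Ehrgott et al.\ \cite{EIS}. The resulting robust counterpart is a deterministic multiobjective problem. It is nonsmooth even when all scenario functions are smooth.

Descent methods solve multiobjective problems without prescribed weights. For smooth problems, steepest descent is due to Fliege and Svaiter \cite{FS}, and the NCGM to Lucambio P\'erez and Prudente \cite{LP}. Bounds of order $\epsilon^{-2}$ were proved for steepest descent by Fliege et al.\ \cite{FVV}, and for a conjugate gradient method by Liu et al.\ \cite{Liu}.

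Kumar, Mahato and Ghosh \cite{KMG} extended the NCGM to the robust counterpart with a finite uncertainty set. Their main result, Theorem 4.8, asserts that every accumulation point is critical. Kumar and Dagar \cite{KD} recently analyzed Wolfe-type versions and proved that the criticality measure has limit inferior zero. For one objective, Zhao \cite{Zhao} proved an $O(\epsilon^{-2})$ bound for a conjugate gradient method applied to a fixed smoothing of the maximum. The same order is known for general nonsmooth composite functions from Cartis et al.\ \cite{CGT}.

For one smooth objective with a Lipschitz Hessian, the exponent $2$ improves to $7/4$ (Carmon et al.\ \cite{CDHS1}, Li and Lin \cite{LL}), and Zhou \cite{Zhou} showed that $7/4$ is optimal. On the other hand, constraints can restore the exponent $2$ \cite{Barrier}. This raises the question of which exponent is correct for the robust counterpart when $m$ and $p$ are fixed.

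We show that, for large $mp$, neither is. Let $\alpha(m,p)$ be the optimal dimension-free exponent of deterministic first-order methods, for the criticality measure of \cite{KMG}. We prove that
\begin{equation}\label{main}
3^{-mp-2}\ \le\ 2-\alpha(m,p)\ \le\ 3\exp\Big(-\frac{mp}{2\cdot10^{6}}\Big)\qquad(m\ge1,\ p\ge2).
\end{equation}
The left inequality comes from an NCGM that also has the convergence property stated in \cite{KMG} (Theorem \ref{upper}). The right inequality holds already for quadratic scenario functions (Theorem \ref{lower}). In particular, two scenarios suffice to push the exponent towards $2$ as the number of objectives grows. To the best of our knowledge, neither inequality has appeared in the literature.

Section \ref{s2} contains the definitions. Section \ref{s3} recalls the method of \cite{KMG} and shows that its convergence theorem needs a safeguard. Section \ref{s4} presents and analyzes the new algorithm. Section \ref{s5} constructs the worst-case test problems, and Section \ref{s6} concludes.

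\section{General concepts in uncertain multiobjective optimization}\label{s2}
We write $\langle m\rangle=\{1,\dots,m\}$ and $c_+=\max\{c,0\}$. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $U^F=\{\omega_1,\dots,\omega_p\}$, and let each $h_j(\cdot,\omega_i):\R^n\to\R$ be continuously differentiable. The robust counterpart is
\[
OWC_{P(U^F)}:\quad\min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j(x)=\max_{i\in\langle p\rangle}h_j(x,\omega_i).
\]
Put $N=mp$. For a pair $a=(j,i)$, write $f_a=h_j(\cdot,\omega_i)$ and $F_a=F_j$. A subscript $\lambda\in\R^N$ denotes a linear combination, as in $f_\lambda=\sum_a\lambda_af_a$. The unit simplex in $\R^N$ is $\Lambda$.

\begin{dfn}
A point $x$ is \emph{critical} if there is no $v$ with $\nabla f_a(x)^Tv<0$ for all $a$ such that $f_a(x)=F_a(x)$.
\end{dfn}

Following \cite{KMG}, let $h(x,v)=\max_a\{f_a(x)-F_a(x)+\nabla f_a(x)^Tv\}$. Let $s(x)$ and $T(x)\le0$ be the minimizer and the minimum of $h(x,v)+\frac12\|v\|^2$ over $v$. We set
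\[
\chi(x)=\sqrt{2|T(x)|}
\]
and call $x$ \emph{$\epsilon$-critical} if $\chi(x)\le\epsilon$. For $N=1$, $\chi$ is the norm of the gradient.

\begin{lem}\label{dual}
For every $x$,
\begin{equation}\label{chi}
\chi(x)^2=\min_{\lambda\in\Lambda}\Big\{\|\nabla f_\lambda(x)\|^2+2\sum_a\lambda_a\big(F_a(x)-f_a(x)\big)\Big\},
\end{equation}
and $s(x)=-\nabla f_\lambda(x)$ for a minimizing $\lambda$. Hence $\|s(x)\|\le\chi(x)$, the function $\chi$ is continuous, and $\chi(x)=0$ if and only if $x$ is critical.
\end{lem}
\begin{proof}
Write the maximum over $a$ as a maximum over $\Lambda$, and exchange it with the minimum over $v$. The last assertion follows from Gordan's alternative.
\end{proof}

The complexity bounds use the following assumption, in which $x^0$ is the starting point.

\begin{asm}\label{A}
Each $f_a$ is twice differentiable, $\|\nabla^2f_a\|\le\frac12$, and $\nabla^2f_a$ is $\rho$-Lipschitz. Moreover, $\sup_x\min_j\{F_j(x^0)-F_j(x)\}\le\Delta<\infty$.
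\end{asm}

An \emph{evaluation} at $x$ returns $f_a(x)$ and $\nabla f_a(x)$ for all $a$. The number $\alpha(m,p)$ is the infimum of all $\alpha\ge0$ such that, for fixed $\rho,\Delta>0$, some deterministic method outputs an $\epsilon$-critical point after $O(\epsilon^{-\alpha})$ evaluations, uniformly over all $n$ and all problems satisfying Assumption \ref{A}.

\begin{rem}
The constant $\frac12$ is a normalization. If the Hessians are bounded by $L>\frac12$, divide all functions by $2L$. By \eqref{chi}, this reduces $\chi$ by a factor of at most $2L$. A finite $\Delta$ exists as soon as one objective is bounded below.
\end{rem}

\begin{rem}
The method of \cite{KMG} stops when $|T|$ or $\|s\|$ is small. The two tests have the same complexity, because $\chi(x+s)\le2\|s\|$ for $s=s(x)$ under Assumption \ref{A}. Indeed, a minimizer $\lambda$ in \eqref{chi} is supported on indices that attain $h(x,s)$. At $x+s$ these indices satisfy $F_a-f_a\le\frac12\|s\|^2$, and $\|\nabla f_\lambda\|\le\frac32\|s\|$.
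\end{rem}

\section{Nonlinear conjugate gradient method with Armijo steps}\label{s3}
The method of \cite{KMG} uses $v^0=s(x^0)$, $v^k=s(x^k)+\gamma_kv^{k-1}$ and $x^{k+1}=x^k+\alpha_kv^k$. Given $\beta\in(0,1)$, the step $\alpha_k$ is the largest $\alpha\in\{\frac12,\frac14,\dots\}$ with
\begin{equation}\label{armijo}
F_j(x^k+\alpha v^k)\le F_j(x^k)+\alpha\beta h(x^k,v^k)\qquad(j\in\langle m\rangle).
\end{equation}
The parameter $\gamma_k$ may be of Fletcher--Reeves, conjugate descent, Dai--Yuan, Polak--Ribi\`ere--Polyak or Hestenes--Stiefel type. More generally, \cite[Lemma 4.2]{KMG} admits every $\gamma_k\ge0$ when $h(x^k,v^{k-1})\le0$. In this generality the convergence theorem fails.

\begin{example}
Let $m=p=1$, $f(x)=\frac12x_1^2+x_2^2$, $x^0=(1,1)$ and $\beta=\frac12$. A step satisfying \eqref{armijo} does not pass the minimizer on the search line, so $h(x^k,v^{k-1})\le0$. The open convex cone $C=\{v:v_2<\frac32v_1<0\}$ contains $v^0=(-1,-2)$. If $v^{k-1}\in C$, then $v^k\in C$ for large $\gamma_k$. With such parameters the iterates stay in $x^0+C$, and they are bounded because $f$ decreases. The only critical point, the origin, is not in the closure of $x^0+C$.
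\end{example}

\section{Nonlinear conjugate gradient method for $OWC_{P(U^F)}$}\label{s4}
A standard restart test repairs this defect. The improved rate comes from an inner cycle, which is run after each Armijo step.

\subsection{A quadratic model built from gradients}
The cycle receives a point $y$ and a tolerance $0<\eta\le1/(512\rho)$. Put
\begin{equation}\label{radius}
R=(\eta^2/\rho)^{1/3},\qquad\kappa=R/\eta=(\rho\eta)^{-1/3}\ge8.
\end{equation}
Then $\rho R^3=\eta^2$, $\rho R^2\le\eta/8$ and $\rho R\le1/64$. The cycle works with
\[
q_a(z)=f_a(y)-F_a(y)+\nabla f_a(y)^Tz+\tfrac12z^TB_az,\qquad Q=\max_aq_a.
\]
We write $\chi_Q$ for the measure $\chi$ of the single objective $Q$ with scenario functions $q_a$.

The matrices $B_a$ are generated during the run. The cycle builds increasing subspaces, and with them orthonormal vectors $u_1,u_2,\dots$. For the analysis, complete these vectors to a basis when the cycle ends. With $\delta=R/\sqrt n$, let $B_a$ be the symmetric matrix given by
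\[
u_i^TB_au_l=u_i^T\big(\nabla f_a(y+\delta u_l)-\nabla f_a(y)\big)/\delta\qquad(i\ge l).
\]
The components of $B_au_l$ along $u_1,\dots,u_{l-1}$ are known by symmetry. Its remaining part is the projection of the difference quotient onto $\{u_1,\dots,u_{l-1}\}^\perp$. Thus $B_au_l$ does not depend on later basis vectors, and one evaluation gives it for all $a$.

\begin{lem}\label{model}
Under Assumption \ref{A}, $\|B_a\|\le1$, and for $\|z\|\le2R$,
\[
|f_a(y+z)-F_a(y)-q_a(z)|\le\rho R\|z\|^2,\qquad\|\nabla f_a(y+z)-\nabla q_a(z)\|\le2\rho R\|z\|.
\]
\end{lem}
\begin{proof}
Each difference quotient is within $\rho\delta/2$ of $\nabla^2f_a(y)u_l$. The Frobenius norm of $B_a-\nabla^2f_a(y)$ is therefore at most $\sqrt{2n}\,\rho\delta/2\le\rho R$. Now apply Taylor's formula.
\end{proof}

\subsection{The conjugate gradient cycle and the algorithm}
\begin{alg}[Conjugate gradient cycle]\label{cycle}\hfill
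\begin{enumerate}[{Step} 1]
\item Set $z_0=0$, $V_0=\{0\}$ and $l=0$.
\item If $Q(z_l)\le-\eta R$ or $\chi_Q(z_l)\le3\eta$, return $y+z_l$.
\item Set $V_{l+1}=V_l+\operatorname{span}\{\nabla q_a(z_l):\text{all }a\}$.
\item Let $z_{l+1}$ be a local minimizer of $Q(z)+\eta\|z-z_l\|$ on $\{z\in V_{l+1}:\|z\|\le2R\}$ such that
\begin{equation}\label{dec}
Q(z_{l+1})+\eta\|z_{l+1}-z_l\|\le Q(z_l)-\eta^2.
\end{equation}
If there is none, return $y$. Otherwise increase $l$ and go to Step 2.
\end{enumerate}
\end{alg}

For one strictly convex quadratic, without the ball and the norm term, the $z_l$ are the iterates of the linear conjugate gradient method. Minimization over earlier directions is classical \cite{CL,NY}. The norm term is the one in Ekeland's variational principle \cite{Ek}.

\begin{alg}[NCGM for $OWC_{P(U^F)}$]\label{outer}\hfill
\begin{enumerate}[{Step} 1]
\item Choose $\epsilon\ge0$, $\beta,b\in(0,1)$, $\rho>0$ and $x^0$. Set $\eta_0=1/(512\rho)$, $v^{-1}=0$ and $k=0$.
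\item Compute $s(x^k)$ and $T(x^k)$. If $\chi(x^k)\le\epsilon$, stop.
\item Set $v^k=s(x^k)+\gamma_kv^{k-1}$, with any $\gamma_k\in\R$. Reset $v^k=s(x^k)$ unless
\begin{equation}\label{safe}
h(x^k,v^k)\le bT(x^k)\quad\text{and}\quad b\|v^k\|\le\chi(x^k).
\end{equation}
\item Find $\alpha_k$ by \eqref{armijo}, and set $y^k=x^k+\alpha_kv^k$.
\item Run Algorithm \ref{cycle} with $(y^k,\eta_k)$, and let $w$ be its output. Set $x^{k+1}=w$ if $F(w)\le F(y^k)$, and $x^{k+1}=y^k$ otherwise.
\item Set $\eta_{k+1}=\eta_k/2$ if $\chi(x^{k+1})\le4\eta_k$, and $\eta_{k+1}=\eta_k$ otherwise. Increase $k$ and go to Step 2.
\end{enumerate}
\end{alg}

\subsection{Justification of Algorithm \ref{outer}}
The vector $s(x^k)$ satisfies \eqref{safe}, so \eqref{safe} always holds after Step 3. Since $h(x,\cdot)$ is convex and vanishes at $0$,
\begin{equation}\label{expand}
F_j(x+\alpha v)\le F_j(x)+\alpha h(x,v)+o(\alpha)\qquad(\alpha\downarrow0),
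\end{equation}
uniformly for bounded $x$ and $v$. Hence the line search is finite. By \eqref{dec}, the cycle stops after at most $\lceil\kappa\rceil$ iterations, each of which costs at most $N$ evaluations. The next lemma describes its output.

\begin{lem}\label{outcome}
Under Assumption \ref{A}, the output $w$ of Algorithm \ref{cycle} satisfies $F(w)\le F(y)$. Moreover, either $\chi(w)\le4\eta$, or $F_j(w)\le F_j(y)-\frac12\kappa\eta^2$ for all $j$.
\end{lem}
\begin{proof}
By \eqref{dec}, $Q(z_l)\le-\eta\|z_l\|$. If Step 4 is reached, then $\|z_l\|<R$ and $\chi_l:=\chi_Q(z_l)>3\eta$. Let $s\in V_{l+1}$ be the steepest descent direction of $Q$ at $z_l$, and let $\alpha=3\eta/\chi_l$. Then $\|\alpha s\|\le3\eta\le R$. Since $\|B_a\|\le1$,
\[
Q(z_l+\alpha s)+\eta\|\alpha s\|\le Q(z_l)-\tfrac12\alpha\chi_l^2+3\eta^2\le Q(z_l)-\eta^2.
\]
So a global minimizer qualifies in Step 4, and the cycle ends in Step 2 with some $w=y+z$.

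If $Q(z)\le-\eta R$, Lemma \ref{model} gives $F_j(w)-F_j(y)\le-\kappa\eta^2+4\eta^2\le-\frac12\kappa\eta^2$.

Otherwise $\|z\|<R$ and $\chi_Q(z)\le3\eta$. Then $F_j(w)-F_j(y)\le-\eta\|z\|+\rho R^2\|z\|\le0$. The gradient errors are at most $\eta/4$, and $F_a(w)-f_a(w)\le Q(z)-q_a(z)+2\eta^2$. By \eqref{chi}, $\chi(w)^2\le(3\eta+\eta/4)^2+4\eta^2\le16\eta^2$.
\end{proof}

The main point is that the cycle is shorter than $\kappa$ by a power of $\kappa$. If many iterates shared an approximate multiplier, the orthogonality of their residuals would force them to move quickly. A volume argument shows that slowly moving iterates must share such a multiplier.

\begin{lem}\label{length}
Let $c_N=3^{-N-2}$. Under Assumption \ref{A}, Algorithm \ref{cycle} performs at most $C_N\kappa^{1-3c_N}$ iterations, where $C_N$ depends only on $N$.
\end{lem}
\begin{proof}
The value of $C_N$ may change from line to line. Replacing $q_a(z)$ by $\eta^{-2}q_a(\eta z)$, we may assume that $\eta=1$ and $R=\kappa$. Suppose that $z_0,\dots,z_M$ have been generated, with $M\ge1$ and $Q(z_M)>-\kappa$. It suffices to bound $M$. With $t_l=-Q(z_l)$, \eqref{dec} gives
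\begin{equation}\label{time}
t_l-t_k\ge\|z_l-z_k\|+(l-k)\qquad(k<l).
\end{equation}
In particular, $M<\kappa$ and $\|z_l\|<\kappa$.

\emph{1. Orthogonal residuals.} Let $l\ge1$. The ball constraint is inactive at $z_l$. By local minimality there is $\lambda^l\in\Lambda$, supported on indices with $q_a(z_l)=Q(z_l)$, such that the projection of $g_l=\nabla q_{\lambda^l}(z_l)$ onto $V_l$ has norm at most $1$. Let $r_l$ be the component of $g_l$ orthogonal to $V_l$. As $r_k\in V_{k+1}$, the $r_l$ are mutually orthogonal. As $\nabla q_{\lambda^l}(z_{l-1})\in V_l$, we have $\|r_l\|\le\|z_l-z_{l-1}\|$.

If $\lambda^l$ has support $A$, let $E=\{\nu\in\R^A:\sum_a\nu_a=0\}$, and define $J_l:E\to\R^n$ by $J_l\nu=\nabla q_\nu(z_l)$. Let $k<l$ have the same support $A$, and put $d=z_l-z_k$. Then $\|J_l-J_k\|\le\sqrt N\|d\|$. For $\nu\in E$, the quadratic $q_\nu$ vanishes at $z_k$ and $z_l$, so
\begin{equation}\label{second}
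|d^TJ_k\nu|=|d^TJ_l\nu|=\tfrac12|d^TB_\nu d|\le\tfrac12\sqrt N\|\nu\|\|d\|^2.
\end{equation}
For every $\lambda\in\lambda^k+E$, we have
\[
t_l-t_k=q_\lambda(z_k)-q_\lambda(z_l)=-\tfrac12d^T\big(\nabla q_\lambda(z_k)+\nabla q_\lambda(z_l)\big).
\]
Also $|g_l^Td|\le\|d\|$ and $|g_k^Td|\le\|d\|+|r_k^Td|$. Together with \eqref{time}, this gives
\begin{equation}\label{key}
2(l-k)\le|r_k^Td|+|d^TJ_k(\lambda-\lambda^k)|+|d^TJ_l(\lambda-\lambda^l)|.
\end{equation}

\emph{2. Slow indices.} Let $\Gamma=\max\{\Gamma_0,\lceil2\kappa/M\rceil\}$, where the integer $\Gamma_0\ge2\sqrt N$ is chosen below. Call $l\in\langle M\rangle$ \emph{slow} if $t_l-t_k\le\Gamma(l-k)$ for all $k<l$. At least $M/2$ indices are slow, by the argument of Pliss \cite{Pl}. Indeed, the running maximum of $\Gamma l-t_l$ rises from $0$ to at least $\Gamma M/2$. It rises only at slow indices, and by at most $\Gamma$ each time. For slow $l$, \eqref{time} yields
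\begin{equation}\label{slow}
\|z_l-z_k\|\le(\Gamma-1)(l-k)\quad(k<l),\qquad\|r_l\|\le\|g_l\|\le\Gamma.
\end{equation}

\emph{3. Scales.} Define $W_0=\Gamma^5$, $S_{\tau+1}=\Gamma^4W_\tau^2$ and $W_{\tau+1}=\Gamma S_{\tau+1}W_\tau$. Then
\[
W_\tau=\Gamma^5\prod_{i=1}^{\tau}(\Gamma S_i),\qquad W_{N-1}=\Gamma^w,\quad w=\tfrac52(3^N-1).
\]
Let $\sigma_1\le\dots\le\sigma_D$ be the singular values of $J_l$, where $D=\dim E\le N-1$. The \emph{type} of $l$ is the largest $\tau\in\{0,\dots,D\}$ such that $\sigma_i\le S_i$ for all $i\le\tau$.

Fix a support $A$, a type $\tau$, and a block of $W=W_\tau$ consecutive integers. Let $\mathcal K$ be the set of slow indices in this block with this support and type. We claim that
\begin{equation}\label{density}
|\mathcal K|\le C_NW\,\frac{\log\Gamma}{\Gamma}.
\end{equation}
To prove it, put $\zeta=\Gamma^{-3}W^{-1}$, and for $k\in\mathcal K$ define
\[
\mathcal E_k=\lambda^k+\{\nu\in E:\|\nu\|\le1,\ \|J_k\nu\|\le1/(4\Gamma)\}+\{\nu\in E:\|\nu\|\le\zeta\}.
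\]

\emph{4. The sets $\mathcal E_k$ overlap little.} Fix $\lambda$, and let $l$ be the largest index with $\lambda\in\mathcal E_l$. Suppose that $\lambda\in\mathcal E_k$ with $k<l$. By \eqref{second} and \eqref{slow}, each of the last two terms in \eqref{key} is at most
\[
\frac{\|d\|}{4\Gamma}+\tfrac12\sqrt N\zeta\|d\|^2\le\Big(\frac14+\frac{\sqrt N}{2\Gamma}\Big)(l-k)\le\frac{l-k}2.
\]
Hence $|r_k^T(z_l-z_k)|\ge l-k$. Consider all such $k$ with $2^i\le l-k<2^{i+1}$, and let $k_0$ be the smallest. Since $z_k-z_{k_0}\in V_k$ is orthogonal to $r_k$, the vector $z_l-z_{k_0}$ has a component of size at least $2^i/\Gamma$ along each of these $r_k$. Its norm is at most $2^{i+1}\Gamma$. By Bessel's inequality there are at most $4\Gamma^4$ such $k$. Summing over $i\le\log_2W$, we see that no point lies in more than $C_N\Gamma^4\log\Gamma$ of the sets $\mathcal E_k$.

\emph{5. Volumes.} If $D=0$, all $\mathcal E_k$ coincide, and \eqref{density} follows. Let $D\ge1$. In the basis of right singular vectors of $J_k$, the set $\mathcal E_k$ contains a box with half-sides $1/(4N\Gamma S_i)$ for $i\le\tau$ and $\zeta/N$ for $i>\tau$. Therefore
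\[
\operatorname{vol}\mathcal E_k\ge C_N^{-1}\zeta^{D-\tau}\,\Gamma^5/W.
\]
Now let $l=\max\mathcal K$. If $k\in\mathcal K$, $\|\nu\|\le1$ and $\|J_k\nu\|\le1$, then
\[
\|J_l(\lambda^k+\nu-\lambda^l)\|\le\|g_k\|+\|g_l\|+1+(1+\sqrt N)\|z_l-z_k\|\le5\sqrt N\,\Gamma W.
\]
The last $D-\tau$ singular values of $J_l$ exceed $S_{\tau+1}=\Gamma W/\zeta$. So every element of $\mathcal E_k-\lambda^l$ has a component of norm at most $6\sqrt N\zeta$ in the corresponding singular subspace. Its norm is at most $4$. The union of the $\mathcal E_k$ thus has volume at most $C_N\zeta^{D-\tau}$. With Part 4, this proves \eqref{density}.

\emph{6. Conclusion.} Suppose that $M\ge W_{N-1}$. For each $\tau$, cover $\langle M\rangle$ by at most $2M/W_\tau$ blocks. Summing \eqref{density} over blocks, types and supports gives $M/2\le C_NM(\log\Gamma)/\Gamma$. This is false if $\Gamma_0=\Gamma_0(N)$ is large. Hence $M<\Gamma^w\le(3\Gamma_0\kappa/M)^w$, and $M\le3\Gamma_0\kappa^{1-1/(w+1)}$. Finally, $w+1\le3^{N+1}$.
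\end{proof}

\subsection{Convergence analysis of Algorithm \ref{outer}}
\begin{thm}\label{upper}
Let the parameters $\gamma_k$ in Algorithm \ref{outer} be arbitrary.
\begin{enumerate}[(a)]
\item Let the scenario functions be continuously differentiable, and let $\epsilon=0$. For every choice of $\rho>0$, either the algorithm stops at a critical point, or every accumulation point of $\{x^k\}$ is critical.
\item Let Assumption \ref{A} hold, and let $0<\epsilon\le1/\rho$. The algorithm stops at a point with $\chi(x^k)\le\epsilon$ and $F(x^k)\le F(x^0)$ after at most
\[
C\Big(\frac{\Delta}{\epsilon^2}+\frac1{(\rho\epsilon)^{1/3}}\Big)(\rho\epsilon)^{c_N},\qquad c_N=3^{-mp-2},
\]
evaluations. The constant $C$ depends only on $mp$, $\beta$ and $b$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The sequence $F(x^k)$ is nonincreasing. Suppose that a subsequence converges to $x^*$ with $\chi(x^*)>0$. By \eqref{safe}, along this subsequence $v^k$ is bounded and $h(x^k,v^k)$ stays below a negative constant. By \eqref{expand}, $\alpha_k$ stays above a positive constant along it. Each $F_j$ then decreases by a fixed amount infinitely often. This contradicts $F(x^k)\ge F(x^*)$.

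(b) The remainder in \eqref{expand} is now at most $\frac14\alpha^2\|v\|^2$ for $\alpha\le1$. By \eqref{safe}, $\|v^k\|^2\le2|h(x^k,v^k)|/b^3$. So \eqref{armijo} holds for $\alpha\le\min\{1,2(1-\beta)b^3\}$, and the line search has bounded cost. By Lemma \ref{length}, iteration $k$ costs at most $C\kappa_k^{1-3c_N}$ evaluations, where $\kappa_k=(\rho\eta_k)^{-1/3}$.

If the tolerance is halved in iteration $k$ and the algorithm continues, then $\epsilon<\chi(x^{k+1})\le8\eta_{k+1}$. Every cycle therefore uses $\eta_k\ge\min\{\eta_0,\epsilon/8\}\ge\epsilon/512$. The cost bounds of the iterations that halve the tolerance form a geometric progression, with sum at most $C(\rho\epsilon)^{-1/3+c_N}$.

By Lemma \ref{outcome}, every other iteration decreases all objectives by at least $\frac12\kappa_k\eta_k^2$. These amounts add up to at most $\Delta$. The cost of these iterations is therefore at most $C\Delta\sup_k\eta_k^{-2}\kappa_k^{-3c_N}\le C\Delta\epsilon^{-2}(\rho\epsilon)^{c_N}$.
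\end{proof}

\section{Worst-case test problems}\label{s5}
\begin{thm}\label{lower}
Let $p\ge2$, $r=m\lfloor p/2\rfloor$ and $J=\lfloor r/3211\rfloor\ge1$. There is $C=C(m,p)$ with the following property. Let $\Delta/\epsilon^2\ge C$. For every deterministic method there is a problem with quadratic scenario functions, satisfying Assumption \ref{A}, on which the method needs at least
\[
C^{-1}\big(\Delta/\epsilon^2\big)^{1-(199/200)^J}
\]
evaluations to output an $\epsilon$-critical point.
\end{thm}

The proof has three parts. We first build a smooth function with $J$ nested levels of hidden keys. We then represent each level by a fixed number of quadratics. Finally, we choose the keys in response to the method.

Several of the ideas have precedents. Resisting oracles go back to Nemirovski and Yudin \cite{NY}, and hidden descent paths were used by Vavasis \cite{Va}. Carmon et al.\ \cite{CDHS2} exclude stationary points by making all terms pull in the same direction. Hard smooth functions in fixed dimension were recently studied in \cite{Fixed}. The chain \eqref{chain} resembles Kitaev's propagation Hamiltonian \cite{KSV}, and the choice of keys uses the averaging argument of Bennett et al.\ \cite{BBBV}. No result of these works is needed below.

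Indices and auxiliary letters are reused in this section, and $j\in\langle J\rangle$ denotes a level. We drop the subscript $j$ when the level is fixed. Choose smooth functions $\varphi,\zeta:\R\to[0,1]$ as follows. The function $\varphi$ vanishes outside $[-\frac34,\frac34]$, and its integer translates sum to $1$. The function $\zeta$ vanishes outside $[\frac18,\frac78]$ and equals $1$ on $[\frac14,\frac34]$. Fix $c_0\in(0,\frac1{10}]$ with $c_0(\|\varphi'\|_\infty+10\|\zeta'\|_\infty)\le\frac14$. Given a large number $E_1$, define
\[
K_j=\lfloor E_j^{1/200}\rfloor,\quad E_{j+1}=c_0E_j/K_j,\quad k_j=K_j^{12},\quad W_j=E_j^{2/3},\quad M_j=K_j\cdots K_J,
\]
with $M_{J+1}=1$. The symbols $O$, $o$ and $\asymp$ refer to $E_1\to\infty$, with constants depending only on $m$ and $p$. All statements are for sufficiently large $E_1$. Note that every $E_j\to\infty$, that $M_j\le E_j$, and that
\begin{equation}\label{count}
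M_1=c_0^JE_1/E_{J+1}\asymp E_1^{1-(199/200)^J}.
\end{equation}

\subsection{A smooth function with hidden keys}
Let $D=400$ and $d=2D+1$. The variable of level $j$ is $\xi_j=(t,u^0,u^1)\in X_j=[0,K]^d$, with a clock $t\in\R$ and two registers $u^0,u^1\in\R^D$. A \emph{key} is a point of $[1,K-1]^D$ with odd integer coordinates. There are $\lfloor K/2\rfloor^D\asymp E_j^2$ keys, and their open unit balls are disjoint. Given keys $y_1,\dots,y_K$, put $b_0=g_0=1$ and, for $i\ge1$,
\[
b_i=\big(1-\|u^{i\bmod2}-y_i\|^2\big)_+^3,\qquad g_i=1-\frac{\|u^{i\bmod2}-y_i\|^2}{DK^2}.
\]
Let $\varphi_i(t)=2t\varphi(t-i)$. For a parameter $\varrho$, define $\Psi_{J+1}[\varrho]=E_{J+1}\varrho$, and recursively
\begin{equation}\label{Psi}
\begin{split}
\Psi_j[\varrho]={}&\frac{E_j}{K}\Big\{K-t+\sum_{i=0}^K\varphi_i(t)b_i+c_0\varrho\,\varphi(t-K)b_K\Big\}\\
&+\sum_{i=0}^{K-1}\zeta(t-i)(b_i+b_{i+1})\,\Psi^i_{j+1}\Big[\frac{g_i+g_{i+1}}2\Big].
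\end{split}
\end{equation}
The copies $\Psi^i_{j+1}$ share the variables $\xi_{j+1},\dots,\xi_J$, but each has its own keys. Informally, the direction to $y_{i+1}$ becomes visible only when the last key of copy $i$ has been found.

For $\varrho\in[0,1]$, induction gives $0\le\Psi_j[\varrho]\le5E_j$ on $X_j\times\dots\times X_J$. Call a unit vector $v$ \emph{admissible at level $l$} if $\xi_l+v/4\in X_l$. We write $\partial_v$ for the derivative with respect to $\xi_l$ in this direction.

\begin{lem}\label{maze}
Fix a constant $C$. Let $\varrho\in[0,1]$ and $\xi_l\in X_l$ for $l\ge j$. Suppose that $\partial_v\Psi_j[\varrho]\le CE_lK_l^{-5}$ for every $l\ge j$ and every $v$ admissible at level $l$. Then $t>K-\frac14$ and $b_K\ge\frac12$ at level $j$.
\end{lem}
\begin{proof}
We use downward induction on $j$. Let $t\in[i,i+1]$ with $0\le i<K$. Only the indices $\iota\in\{i,i+1\}$ contribute to \eqref{Psi}, and they use different registers. The right side of \eqref{Psi} is nondecreasing in $b_\iota$ and $g_\iota$.

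Let $\iota\ge1$. Unless its register is at $y_\iota$, the direction towards $y_\iota$ is admissible. It increases $g_\iota$. At distance $\delta<1$ it increases $b_\iota$ at the rate $6\delta(1-\delta^2)^2\ge\min\{b_\iota,1-b_\iota\}$. Let $\hat b_\iota=1$ if $b_\iota\ge\frac12$, and $\hat b_\iota=0$ otherwise. In all cases the hypothesis gives $\varphi_\iota|b_\iota-\hat b_\iota|\le CK^{-4}$.

Since $\varphi_\iota\ge0$ and $\varphi_\iota''=O(K)$ on $\R$, we have $(\varphi_\iota')^2\le O(K)\varphi_\iota$. Thus $\varphi_\iota'\,(b_\iota-\hat b_\iota)=o(1)$. With $\hat b_0=1$ and the choice of $c_0$, we obtain
\begin{equation}\label{clock}
\Big|\frac K{E_j}\,\partial_t\Psi_j-\big(-1+\varphi_i'\hat b_i+\varphi_{i+1}'\hat b_{i+1}\big)\Big|\le\frac13.
\end{equation}

Suppose that $t-i\in[\frac14,\frac34]$ and $\hat b_i\ne\hat b_{i+1}$. The factor in front of $\Psi^i_{j+1}$ is then at least $\frac12$, so this copy satisfies the hypothesis with $2C$. By induction,
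\[
\partial_\varrho\Psi^i_{j+1}\ge\frac{c_0E_{j+1}}{2K_{j+1}}\ge\frac{c_0^2E_j}{2K^2}.
\]
For $j=J$, the last bound follows directly from the definition. The index with $\hat b_\iota=0$ has $\iota\ge1$, and its register is at distance at least $0.4$ from $y_\iota$. Moving towards $y_\iota$ increases $g_\iota$ at a rate of at least $0.8/(DK^2)$. It therefore increases $\Psi_j$ at a rate of at least a constant times $E_jK^{-4}$. This contradicts the hypothesis.

In all other cases, the indices $\iota$ with $|t-\iota|\le\frac34$ share one value $\hat b$. The parenthesis in \eqref{clock} then equals $2\hat b-1$. If $\hat b=0$, then $t>\frac34$, and decreasing $t$ contradicts the hypothesis. So $\hat b=1$, and increasing $t$ cannot be admissible. Hence $t>K-\frac14$ and $\hat b_K=1$.
\end{proof}

Expanding \eqref{Psi} writes any copy of $\Psi_j$ as a sum of \emph{level parts}. The part of level $l$ collects the braces of level $l$, with the factors in front of them. The terms $\Psi_{J+1}$ are counted at level $J$. In particular,
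\[
\Psi:=\Psi_1[0]=\sum_{l=1}^J\psi_l(\xi_1,\dots,\xi_l).
\]
At each point, at most one copy per level has a nonzero factor. Hence $\psi_l$ and its first and second derivatives are $O(E_l)$ on the larger set $\prod_j[-K_j,4dK_j]^d$.

\subsection{Representation by quadratic scenario functions}
We first convert a sum of positive parts into a robust counterpart.

\begin{lem}\label{hinge}
Let $\mathcal F=q_0+\sum_{i=1}^r(q_i)_+$, where the $q_i$ are quadratic and $q_i(x^0)\le0$ for $i\ge1$. For $\sigma\in\R^r$ with mean $\bar\sigma$, define
\[
f_{i\iota}(x,\sigma)=q_0(x)+r\iota q_i(x)+2r(\sigma_i-\bar\sigma),\qquad i\in\langle r\rangle,\ \iota\in\{0,1\}.
\]
Distribute the pairs $(f_{i0},f_{i1})$ equally among the $m$ objectives. If $p$ is odd, repeat one function in each objective. With the starting point $(x^0,0)$, one may take $\Delta=\mathcal F(x^0)-\inf\mathcal F$. If $\chi(x,\sigma)\le1$, there are multipliers $\ell_i\in[0,\frac32]$ such that
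\begin{equation}\label{kkt}
\Big\|\nabla q_0(x)+\sum_i\ell_i\nabla q_i(x)\Big\|\le1,\qquad\ell_iq_i(x)\ge-\tfrac12,\qquad q_i(x)\ge2\ \Rightarrow\ \ell_i\ge\tfrac14.
\end{equation}
\end{lem}
\begin{proof}
All objectives equal $\mathcal F(x^0)$ at the starting point. Averaging over $i$ gives $\max_jF_j(x,\sigma)\ge\mathcal F(x)$. This proves the first assertion.

Take a minimizer $\lambda$ in \eqref{chi}, merge the weights of repeated functions, and set $\ell_i=r\lambda_{i1}$. The derivative in $x$ gives the first inequality in \eqref{kkt}. The derivative in $\sigma_i$ gives $|r(\lambda_{i0}+\lambda_{i1})-1|\le\frac12$. The two functions of a pair belong to the same objective, so the second term in \eqref{chi} gives $r\lambda_{i1}(-q_i)_+\le\frac12$ and $r\lambda_{i0}(q_i)_+\le\frac12$. The remaining assertions follow.
\end{proof}

Index the coordinates of $\R^{d+1}$ by $a=0,\dots,d$, with unit vectors $e_a$. For $\xi_j\in X_j$, let $\theta(\xi_j)$ be the positive unit vector with
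\[
\theta_a^2=\frac{1+\xi_{j,a}/K}{4d}\qquad(a\ge1).
\]
Starting from $\mathcal H_0=\R$ and $\Phi_0=1$, define
\[
\mathcal H_j=\mathcal H_{j-1}\otimes(\R^{d+1})^{\otimes k_j},\qquad\Phi_j(\xi)=\Phi_{j-1}(\xi)\otimes\theta(\xi_j)^{\otimes k_j}.
\]
A coordinate of $\mathcal H_j$ is a list of $j$ words in the letters $0,\dots,d$, of lengths $k_1,\dots,k_j$. If the letter $a\ge1$ occurs $n_a$ times in the $i$-th word, put $\hat\xi_{i,a}=K_i(4dn_a/k_i-1)$. We identify a function of $\xi_1,\dots,\xi_j$ with the diagonal matrix of its values at $\hat\xi$.

The squared coordinates of $\Phi_j(\xi)$ form a probability distribution with independent letters, under which $\hat\xi_i$ has mean $\xi_i$. Consequently,
\begin{equation}\label{bern}
\mathcal B(\xi):=\sum_j\langle\Phi_j,\psi_j\Phi_j\rangle=\mathbb E\,\Psi(\hat\xi)
\end{equation}
is a Bernstein polynomial of $\Psi$.

We now define $\mathcal F$. The variables of level $j$ are $\theta,w\in\R^{d+1}$ and $z=(z_1,\dots,z_k)$, where $z_l\in\mathcal H_{j-1}\otimes(\R^{d+1})^{\otimes l}$. Write $Z_j=z_k$ and $z_0=Z_{j-1}$, with $Z_0=1$. Put
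\[
A=\tfrac12\sum_{l=1}^k\big(\|z_l\|^2+\|z_{l-1}\|^2\big),\quad Q_a=\sum_{l=1}^k\langle z_l,z_{l-1}\otimes e_a\rangle,\quad\mathcal N=\|z_k\|^2+\frac1k\sum_{l=1}^k\|z_l\|^2,
\]
and $Q=(Q_0,\dots,Q_d)$. For every unit vector $\theta$,
\begin{equation}\label{chain}
A-\theta^TQ=\tfrac12\sum_{l=1}^k\|z_l-z_{l-1}\otimes\theta\|^2.
\end{equation}
In particular, $\|Q\|\le A$. Given symmetric matrices $S_j$ on $\mathcal H_j$, let
\[
q_0=\sum_{j=1}^J\big\{W_j^2\,(A-\theta^Tw)_{\text{level }j}-\langle Z_j,S_jZ_j\rangle\big\}.
\]
The functions $q_1,q_2,\dots$ are the products $W_j^2c$, where $c$ runs through the following \emph{constraints} of level $j$:
\begin{gather*}
\pm20(w_a-Q_a)\quad(0\le a\le d),\qquad k^2(\mathcal N-3^j),\qquad\|w\|^2-k^4,\qquad\pm k^3(\|\theta\|^2-1),\\
k^4(\tfrac12-\theta_0),\qquad k^4\big((4d)^{-1/2}-\theta_a\big),\quad k^4\big(\theta_a-(2d)^{-1/2}\big)\quad(1\le a\le d).
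\end{gather*}
We call those in the second line \emph{bounds}. There are $4d+7=3211$ constraints per level. We add zero functions to reach $r$.

The decision vector $x$ consists of all these variables, with those of level $j$ multiplied by $k_j^2W_j$. The starting point has $\theta=\theta(0)$, $z_l=z_{l-1}\otimes\theta$ and $w=Q=k\theta$ at every level. All constraints are nonpositive there, so Lemma \ref{hinge} defines a robust counterpart.

\begin{lem}\label{compile}
Suppose that $\|S_j-\psi_j\|=O(W_j)$ for all $j$. Then this problem satisfies Assumption \ref{A} with $\Delta=O(E_1)$. For each point with $\chi\le1$ there is $\xi\in\prod_jX_j$ such that $Z_1=\Phi_1(\xi)+o(1)$ and
\[
\partial_v\Psi(\xi)\le O(E_jK_j^{-5})
\]
for every $j$ and every $v$ admissible at level $j$.
\end{lem}
\begin{proof}
The terms of level $j$ have Hessians of norm $O(k^3W^2)$ before scaling, hence $O(1/k)$ with respect to $x$. So the Hessians of all scenario functions are $o(1)$.

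At the starting point $A-\theta^Tw=0$, so $\mathcal F(x^0)=O(E_1)$. The number $\big|\|\theta\|-1\big|$ and its square are both at most $\big|\|\theta\|^2-1\big|$. Using $\|w\|\le k^2+(\|w\|-k^2)_+$ and $\|Q\|\le A$, we get
\[
\theta^Tw\le A+\|w-Q\|_1+(k^2+1)\big|\|\theta\|^2-1\big|+(\|w\|^2-k^4)_+.
\]
Also $\langle Z_j,S_jZ_j\rangle\le3^j\|S_j\|+W^2(\mathcal N-3^j)_+$. Therefore $\mathcal F\ge-O(E_1)$, which proves the first assertion.

Now let $\chi\le1$. Call a constraint \emph{violated} if $c>4W^{-2}$. By \eqref{kkt}, a violated constraint has a multiplier of at least $\frac14$. A constraint with $c<0$ has a multiplier of at most $W^{-2}/(2|c|)$. For a pair $\pm c$ with $c$ violated, the net multiplier of $c$ is thus at least $\frac18$.

Put $\delta=k^2/W$. After division by $W^2$, the first inequality in \eqref{kkt} gives, at level $j$,
\begin{align}
-\theta+\mu+2\tau w&=O(\delta),\label{ew}\\
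-w+2k^3\varsigma\theta+k^4\mathbf n&=O(\delta),\label{et}\\
\nabla_z\big(A-\mu^TQ+k^2\nu\mathcal N\big)&=W^{-2}(0,\dots,0,G_j)+O(\delta).\label{ez}
\end{align}
Here $\mu_a/20$, $\nu$, $\tau$ and $\varsigma$ are the net multipliers of the first line of constraints, in that order. The vector $k^4\mathbf n$ is the contribution of the bounds. Finally,
\[
G_j=2S_jZ_j-W_{j+1}^2\,\nabla_{z_0}(A-\mu^TQ)_{\text{level }j+1},
\]
where the last term is absent for $j=J$.

\emph{1. The variables $z$ are bounded.} Let $Y=1+\max_j\mathcal N_j$. The inner product of \eqref{ez} with $z$ gives $k^2\nu\mathcal N_j=O(kY)$. If the constraint on $\mathcal N_j$ is violated, then $3\le\mathcal N_j=O(Y/k)$. This is impossible for a level that attains the maximum, so $Y=O(1)$. It is then impossible for every level. Hence $\mathcal N_j\le3^j+o(1)$, $\|z\|=O(\sqrt k)$ and $\|Q\|=O(k)$.

\emph{2. The variables $\theta$ and $w$.} If the constraint on $\|w\|$ is violated, \eqref{ew} gives $\|w\|=O(1+\|\theta\|)$. So $\|w\|=O(k^2+\|\theta\|)$ in any case. Suppose that $|\theta_a|=\|\theta\|_\infty\ge2$. Then $\varsigma\ge\frac18$ and $k^4\mathbf n_a\operatorname{sign}\theta_a\ge-o(1)$, which contradicts \eqref{et}. Thus $\theta=O(1)$ and $w=O(k^2)$. Now \eqref{et} gives $\mathbf n=O(1/k)$, so no bound is violated.

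Coordinate $0$ of \eqref{et} reads $2k^3\varsigma\theta_0+k^4\mathbf n_0=O(k^2)$, with $\mathbf n_0\le0$. This excludes $\varsigma\le-\frac18$. Hence $\|\theta\|^2\ge1-o(1)$ and $\theta_0\ge0.7$. It follows that $k^4\mathbf n_0=O(W^{-2})$, which excludes $\varsigma\ge\frac18$. So neither constraint on $\|\theta\|$ is violated. Clipping $\theta_1,\dots,\theta_d$ to their bounds defines $\xi_j\in X_j$, and
\[
\bar\theta:=\theta(\xi_j)=\theta+O(k^{-3}W^{-2}).
\]
If $|w_a|\ge k^{3/2}$, then $\mu_a\operatorname{sign}w_a\ge\frac52$, which contradicts \eqref{ew}. So $\|w\|^2=O(k^3)$ and $\tau=O(k^{-4}W^{-2})$. By \eqref{ew}, $\mu=\bar\theta+O(\delta)$. In particular $|\mu_a|<\frac52$, and therefore $w=Q+O(W^{-2})$.

\emph{3. The chain.} Let $U$ be the isometry $y\mapsto y\otimes\bar\theta$, and let $r_l=z_l-Uz_{l-1}$. We show by downward induction that $G_j=O(E_j)$. This is clear for $j=J$. Assume it for $j$. By \eqref{chain} and \eqref{ez},
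\begin{equation}\label{ez2}
\nabla_z\Big(\tfrac12\sum_l\|r_l\|^2+k^2\nu\mathcal N\Big)=W^{-2}(0,\dots,0,G_j)+O(\sqrt k\,\delta)=o(k^{-2}).
\end{equation}
For fixed $z_0$, the function in parentheses is $k^{-2}$-strongly convex, because the map from $(r_l)$ to $(z_l)$ is $k$-Lipschitz. So $z$ is within $o(1)$ of its minimizer $z^*$. Comparison with the point $(U^lz_0)_l$ gives $\mathcal N(z^*)\le2\|z_0\|^2\le2\cdot3^{j-1}+o(1)$. Hence $\mathcal N\le3^j-\frac12$ and $k^2\nu\le W^{-2}$.

The gradient of $\frac12\sum_l\|r_l\|^2$ has the components $r_l-U^Tr_{l+1}$ for $l<k$, and $r_k$ for $l=k$. Solving \eqref{ez2} backwards gives
\begin{equation}\label{adj}
W^2r_l=(U^T)^{k-l}G_j+O(k^4W).
\end{equation}
Since $\nabla_{z_0}(A-\mu^TQ)=-U^Tr_1+O(\sqrt k\,\delta)$, we obtain, for $j>1$,
\begin{equation}\label{Grec}
G_{j-1}=2S_{j-1}Z_{j-1}+(U^T)^kG_j+O(k^4W).
\end{equation}
As $k^4W=o(E_j)$, this completes the induction.

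By \eqref{adj}, $r_l=O(E_j^{-1/3})$. Summing along the chain through the levels $1,\dots,j$ gives $z_l=U^l\Phi_{j-1}+O(k_jE_j^{-1/3})$. In particular, $Z_1=\Phi_1+o(1)$ and $S_jZ_j=\psi_j\Phi_j+O(k_jW_j)$. For $i\ge j$, let $V_i:\mathcal H_j\to\mathcal H_i$ be the isometry that appends the factors of $\Phi_i$ of levels $j+1,\dots,i$. Then \eqref{Grec} gives
\[
G_j=2\sum_{i\ge j}V_i^T\psi_i\Phi_i+O(k_j^4W_j).
\]

\emph{4. The derivative of $\mathcal B$.} Let $v$ be admissible at level $j$, and put $\dot\theta=\partial_v\theta(\xi_j)$. Then $\dot\theta\perp\bar\theta$ and $\|\dot\theta\|\le1$, so $\dot\theta^TQ=\sum_l\langle r_l,z_{l-1}\otimes\dot\theta\rangle$. By Part 3,
\[
W^2\dot\theta^TQ=\langle G_j,\partial_v\Phi_j\rangle+O(k^5W)=\partial_v\mathcal B(\xi)+O(k^5W).
\]
For $a\ge1$, the number $\dot\theta_a$ equals $\theta_a(\xi_j+v/4)-\bar\theta_a$ times a factor in $[2,5]$. Each bound $c$ on $\theta_a$ therefore satisfies $\nabla c^T\dot\theta\le-5c(\bar\theta)\le5(-c(\theta))_+$. With \eqref{kkt} and the estimate of $\mathbf n_0$, this gives $k^4\mathbf n^T\dot\theta\le O(W^{-2})$. Now \eqref{et} gives $\dot\theta^TQ\le O(\delta)$. Since $k^5W\le E_j^{29/30}\le E_jK_j^{-5}$, we conclude that $\partial_v\mathcal B(\xi)\le O(E_jK_j^{-5})$.

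\emph{5. From $\mathcal B$ to $\Psi$.} Let $\hat\xi^-$ be $\hat\xi$ computed with the last letter of the $j$-th word replaced by $0$. Differentiating \eqref{bern} shows that $\partial\mathcal B/\partial\xi_{j,a}$ is the expected forward difference quotient of $\Psi$ at $\hat\xi^-$ in this coordinate, with step $4dK_j/k_j$. We have $\mathbb E\|\hat\xi^-_i-\xi_i\|=O(K_i/\sqrt{k_i})=O(K_i^{-5})$. The second derivatives of $\Psi$ in $\xi_i$ and $\xi_j$ are $O(E_{\max\{i,j\}})$. Hence
\[
|\partial_v\mathcal B-\partial_v\Psi|\le\sum_iO\big(E_{\max\{i,j\}}K_i^{-5}\big)=O(E_jK_j^{-5}).\qedhere
\]
\end{proof}

\subsection{A resisting oracle}
Only the matrices $S_j$ depend on the keys. An evaluation is therefore determined by the products $S_jZ_j$. We use the tolerance in Lemma \ref{compile} to make these products exactly independent of the keys that have not yet been chosen.

Regard a copy of $\Psi_j[\varrho]$ as the block diagonal matrix whose block on $\mathcal H_l$ is its part of level $l$, for $l\ge\min\{j,J\}$. Here $\varrho$ is a function of $\xi_{j-1}$ of size $O(1)$. A \emph{query} is a tuple $Z=(Z_l)_l$, and an \emph{answer} is a tuple of the same form.

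\begin{lem}\label{oracle}
For $1\le j\le J+1$, there is a strategy that answers $M_j-1$ adaptive queries, receives one more, and then has fixed all keys of $\Psi_j$, with the following properties.
\begin{enumerate}[(i)]
\item For every $\varrho$ there is a symmetric block diagonal matrix $S$ such that each answer equals $SZ$, and the block of $S-\Psi_j[\varrho]$ on $\mathcal H_l$ has norm $O(W_l)$.
\item If $j\le J$, each of the $M_j$ queries satisfies $\|\Pi_KZ_j\|\le o(1)\|Z_j\|$. Here $\Pi_i$ denotes the indicator of $\{b_i>0\}$ at level $j$.
\end{enumerate}
\end{lem}
\begin{proof}
For $j=J+1$ no query is answered, and we take $S=\Psi_{J+1}[\varrho]$. Let $j\le J$, and assume the lemma for $j+1$. Divide the queries into phases $i=0,\dots,K-1$, each of length $M_{j+1}$. Let $P_i$ be the block diagonal orthogonal projection onto the span of all blocks of the first $iM_{j+1}$ queries. Thus $P_0=0$ and $\operatorname{rank}P_i\le JE_j$.

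The key $y_i$ is chosen when the last query of phase $i-1$ arrives. The $\asymp E_j^2$ possible keys give mutually orthogonal projections $\Pi_i$. One of them therefore satisfies
\begin{equation}\label{small}
\|\Pi_iP_i\|^2\le\operatorname{tr}(\Pi_iP_i)=O(1/E_j),
\end{equation}
and we choose it. For $i=K$ this gives (ii).

Put $\pi_i=(\zeta(t-i)b_i)^{1/2}$ for $i<K$. Sorting \eqref{Psi} by the factors $b_i$ gives
\[
\Psi_j[\varrho]=\sum_{i=0}^K\big(Y_i+\pi_i\Psi^i_{j+1}\pi_i\big),
\]
where the second term is absent for $i=K$, $Y_0=(E_j/K)(K-t+\varphi_0)$, and
\[
Y_i=b_i\Big\{\frac{E_j}K\big(\varphi_i+\mathbf 1_{i=K}\,c_0\varrho\,\varphi(t-K)\big)+\zeta(t-i+1)\Psi^{i-1}_{j+1}\Big\}\qquad(i\ge1).
\]
In phase $i$, pass $\pi_i(I-P_i)Z$ to the strategy for the copy $\Psi^i_{j+1}$. At the end of this phase, the keys of the copy and its parameter $(g_i+g_{i+1})/2$ are fixed. Let $S^i$ be the matrix that (i) provides for it, extended by zero on $\mathcal H_j$ if $j<J$. Define
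\begin{equation}\label{mask}
S=\sum_{i=0}^K(I-P_i)\big(Y_i+\pi_iS^i\pi_i\big)(I-P_i).
\end{equation}

We check that $SZ$ is available when a query $Z$ of phase $i$ arrives. The terms of \eqref{mask} with index greater than $i$ annihilate $Z$, whatever is chosen later. The terms with smaller index are already fixed, and so is $Y_i$. The product $S^i\pi_i(I-P_i)Z$ is supplied by the strategy for copy $i$. For the last query of the phase, it is computed from $S^i$ after $y_{i+1}$ has been chosen. No answer depends on $\varrho$, which occurs only in $Y_K$.

It remains to estimate the block on $\mathcal H_l$. For $i\ge1$, the middle factor in \eqref{mask} has norm $O(E_l)$ there, and it is unchanged by multiplication with $\Pi_i$ on either side. By \eqref{small}, removing all factors $I-P_i$ changes the block by $O(K_jE_lE_j^{-1/2})=O(W_l)$. The remaining error is $\sum_i\pi_i(S^i-\Psi^i_{j+1})\pi_i$. The functions $\pi_i\le1$ have disjoint supports, so the norm of this sum is the largest norm of its terms. By induction it is $O(W_l)$.
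\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Replacing each $f_a(x)$ by $\epsilon^2f_a(x/\epsilon)$ preserves the Hessians, multiplies $\chi$ by $\epsilon$, and multiplies $\Delta$ by $\epsilon^2$. We may therefore take $\epsilon=1$, and let $E_1$ be a sufficiently small constant multiple of $\Delta$.

Answer the evaluations of the method by Lemma \ref{oracle}, with $j=1$ and $\varrho=0$. If the method asks for an $M_1$-th evaluation, use that point as the last query. Otherwise pad its evaluations to $M_1-1$, and use its output as the last query. In both cases we obtain a problem that is consistent with all answers and satisfies the hypothesis of Lemma \ref{compile}.

Suppose that, in the second case, the output has $\chi\le1$. Lemmas \ref{compile} and \ref{maze} give $\xi$ with $Z_1=\Phi_1(\xi)+o(1)$ and $b_K\ge\frac12$ at level $1$. The relevant register of $\xi_1$ is then within $\frac12$ of $y_K$. So that of $\hat\xi_1$ lies in the open unit ball around $y_K$ with probability $1-o(1)$. Hence both $\|Z_1\|$ and $\|\Pi_KZ_1\|$ are $1+o(1)$. This contradicts Lemma \ref{oracle}(ii). The method thus needs at least $M_1$ evaluations, and \eqref{count} completes the proof.
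\end{proof}

\begin{cor}
The inequalities \eqref{main} hold for all $m\ge1$ and $p\ge2$.
\end{cor}
\begin{proof}
The left inequality follows from Theorem \ref{upper}(b). Theorem \ref{lower} gives $2-\alpha(m,p)\le2(199/200)^J$, which is trivial for $J=0$. Since $\lfloor p/2\rfloor\ge p/3$, we have $J\ge mp/9633-1$. The right inequality follows.
\end{proof}

\section{Conclusion}\label{s6}
We have replaced the asymptotic convergence statement of \cite{KMG} by a dimension-free evaluation bound for a safeguarded NCGM with an inner cycle. Its exponent is below $2$ for every finite uncertainty set, without convexity or regularity assumptions. Quadratic test problems show that the gain over $2$ must decay exponentially in $mp$ when $p\ge2$. The optimal exponent for $OWC_{P(U^F)}$ is therefore $2-e^{-\Theta(mp)}$ as $mp\to\infty$.

Some limits of these results should be noted. The rate is due to the inner cycle, and no such rate is claimed for the two-term recurrence alone. Only evaluations are counted. The subproblems of the cycle have dimension bounded independently of $n$, but they are nonconvex, and we do not bound their arithmetic cost. The lower bound concerns deterministic methods, the measure $\chi$, and very high dimensions. Finally, the constants in the two exponentials of \eqref{main} are far apart, and we have not determined $\alpha(m,p)$ exactly for any $p\ge2$.

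\begin{thebibliography}{99}
\bibitem{BEN} A. Ben-Tal, L. El Ghaoui and A. Nemirovski, \emph{Robust Optimization}, Princeton University Press, 2009.
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, Strengths and weaknesses of quantum computing, \emph{SIAM J. Comput.} 26 (1997).
\bibitem{CDHS1} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions, \emph{ICML}, 2017.
\bibitem{CDHS2} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020).
\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint, On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming, \emph{SIAM J. Optim.} 21 (2011).
\bibitem{CL} E. E. Cragg and A. V. Levy, Study on a supermemory gradient method for the minimization of functions, \emph{J. Optim. Theory Appl.} 4 (1969).
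\bibitem{EIS} M. Ehrgott, J. Ide and A. Sch\"obel, Minmax robustness for multi-objective optimization problems, \emph{European J. Oper. Res.} 239 (2014).
\bibitem{Ek} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974).
\bibitem{FS} J. Fliege and B. F. Svaiter, Steepest descent methods for multicriteria optimization, \emph{Math. Methods Oper. Res.} 51 (2000).
\bibitem{FVV} J. Fliege, A. I. F. Vaz and L. N. Vicente, Complexity of gradient descent for multiobjective optimization, \emph{Optim. Methods Softw.} 34 (2019).
\bibitem{KSV} A. Yu. Kitaev, A. H. Shen and M. N. Vyalyi, \emph{Classical and Quantum Computation}, AMS, 2002.
\bibitem{KD} S. Kumar and P. Dagar, Wolfe-type non-linear conjugate gradient methods for robust multiobjective optimization, arXiv:2612.08675.
\bibitem{KMG} S. Kumar, N. K. Mahato and D. Ghosh, Solution of uncertain multiobjective optimization problems by using nonlinear conjugate gradient method, arXiv:2503.00311.
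\bibitem{LL} H. Li and Z. Lin, Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, \emph{J. Mach. Learn. Res.} 24 (2023).
\bibitem{Liu} K. Liu, J. Chen, Y. Lv, S. Song and J.-C. Yao, A Barzilai--Borwein conjugate gradient method for multiobjective optimization on Riemannian manifolds, arXiv:2612.45868.
\bibitem{LP} L. R. Lucambio P\'erez and L. F. Prudente, Nonlinear conjugate gradient methods for vector optimization, \emph{SIAM J. Optim.} 28 (2018).
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Pl} V. A. Pliss, On a conjecture of Smale, \emph{Differ. Uravn.} 8 (1972).
\bibitem{Va} S. A. Vavasis, Black-box complexity of local minimization, \emph{SIAM J. Optim.} 3 (1993).
\bibitem{Zhao} W. Zhao, Preconditioned three-term conjugate gradient framework for nonconvex finite minimax problems, arXiv:2609.13754.
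\bibitem{Zhou} D. Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, arXiv:2606.05438.
\bibitem{Barrier} \emph{The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness}, arXiv:2612.32206.
\bibitem{Fixed} \emph{Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization}, arXiv:2612.42959.
\end{thebibliography}
\end{document}
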